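# A Short Proof of the Asymptotic Unbiasedness of the Deviance Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang, Yu and Zeng (2022) state that the deviance information criterion (DIC) is asymptotically unbiased for the expected loss of the plug-in predictive distribution. This paper gives a short proof under their ten conditions, which include a compact parameter space, smoothness, identification, weak dependence and an asymptotic information matrix equality. Their condition of uniform near epoch dependence is understood, following Gallant and White (1988), to cover local suprema and infima over the parameter. An example shows that the theorem is false if only fixed parameter values are covered. The proof rests on one quadratic bound for the log-likelihood ratio. It uses no maximum likelihood estimator, central limit theorem or Laplace expansion, and no derivative beyond the second.

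*Keywords:* DIC; Expected loss; Near epoch dependence; Plug-in predictive distribution; Uniform integrability

*JEL:* C11, C22, C52

## 1 Introduction

Empirical researchers often choose among models by asking which one would best predict new data. AIC (Akaike, 1973) estimates the loss from such a prediction with a bias that vanishes in large samples. DIC (Spiegelhalter et al., 2002) plays the same role when models are fitted by posterior simulation, but it was introduced with only an informal argument. Building on Li, Yu and Zeng (2017), Li, Wang, Yu and Zeng (2022, hereafter LWYZ) state the corresponding theorem for dependent and heterogeneous data.

LWYZ split the loss into three terms and invoke the asymptotic normality of the quasi maximum likelihood (QML) estimator. They treat the posterior mean and the penalty by a Laplace expansion that requires eight derivatives and Gaussian moments up to order twelve. They then pass to expectations by dominated convergence, without exhibiting a dominating variable. A Bernstein–von Mises theorem could shorten the middle of this argument, but it would leave the last step open.

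The first contribution of this paper is a short and complete proof of their Theorem 2.1. A single inequality, valid on the whole parameter space, compares the log-likelihood ratio with a quadratic. It identifies the limit and, through Jensen's inequality, supplies the dominating variable. Apart from textbook analysis, the only outside result used is the covariance inequality for mixing variables. The second contribution concerns the phrase "uniformly on $\Theta$" in LWYZ's Assumption 6, which they do not define. The proof uses the meaning given in Section 2.2, and an example shows that the theorem fails under a purely pointwise meaning.

The ingredients have precedents. Studying Bayes estimators through the rescaled likelihood ratio is the method of Ibragimov and Has'minskii (1981), which Yoshida (2011) extends to obtain moment convergence from polynomial tail bounds. Two-sided quadratic bounds are central to Spokoiny (2012). The closest idea is in Watanabe (2009), who bounds posterior averages by the squared supremum of an empirical process, for independent data and analytic models. Here a small quadratic slack lets finitely many ordinary sums replace that supremum. Lemma 2.1 is a form of a result of McLeish (1975), and Lemma 2.2 uses the finite covering argument of Andrews (1987). Both lemmas are proved in full.

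Other work on DIC addresses different questions. Watanabe (2010) compares it with cross-validation, Nguyen et al. (2025) find the almost sure limit of $\mathrm{DIC}/n$, and Xiao and Rabe-Hesketh (2026) study a parameterization-invariant variant. I know of no other complete proof under LWYZ's conditions. My comparison is with their text of October 2022; I have not examined the proofs in its other versions.

Section 2 states the conditions and results, Section 3 gives the example, and Section 4 concludes. The Appendix proves the theorem and then the two lemmas. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L_q$ norm, and UI means uniformly integrable. The letter $C$ denotes a finite nonrandom constant that may change from line to line, and $n$ is taken sufficiently large.

## 2 Decision-theoretic Justification of DIC

### 2.1 DIC and the expected loss

The data are $\mathbf y=(y_1,\dots,y_n)$, with any initial value held fixed. A candidate model has parameter $\theta\in\Theta\subset R^P$, prior density $p(\theta)$ and log-likelihood

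$$\ell_n(\theta)=\ln p(\mathbf y|\theta)=\sum_{t=1}^n l_t(\theta),$$

where $l_t$ is the conditional log-likelihood of observation $t$. Write $E$ for expectation under the data generating process, $\langle\cdot\rangle$ for posterior expectation, and $\bar\theta_n=\langle\theta\rangle$. Then

$$P_D=2\ell_n(\bar\theta_n)-2\langle\ell_n\rangle,\qquad \mathrm{DIC}=-2\ell_n(\bar\theta_n)+2P_D .$$

These definitions presuppose $\bar\theta_n\in\Theta$. Convexity of $\Theta$ guarantees this but is not otherwise needed.

Let $\mathbf y_{rep}$ be an independent copy of $\mathbf y$, and put $\Lambda_n(\theta)=E\ell_n(\theta)$ for nonrandom $\theta$. The expected loss is

$$Risk_n=E_{\mathbf y}E_{\mathbf y_{rep}}\left[-2\ln p(\mathbf y_{rep}|\bar\theta_n(\mathbf y))\right]=E\left[-2\Lambda_n(\bar\theta_n)\right].$$

Up to a constant common to all models, this is twice the expected Kullback–Leibler divergence between the data generating process and the plug-in predictive distribution.

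### 2.2 Regularity conditions

Let $\mathcal F_t^m=\sigma(y_s:|s-t|\le m)$. An array $x_{nt}$ is *near epoch dependent (NED) of size $-a$* if, for some $\eta>0$,

$$\sup_{n,t}\|x_{nt}-E(x_{nt}|\mathcal F_t^m)\|_2=O(m^{-a-\eta}).$$

Following Gallant and White (1988), whom LWYZ cite for their conditions, random functions $f_t(\theta)$ are *NED of size $-a$ uniformly on $\Theta$* if both of the following hold.

(i) For every nonrandom sequence $\theta_n\in\Theta$, the array $f_t(\theta_n)$ is NED of size $-a$.

(ii) Each point of $\Theta$ has arbitrarily small neighborhoods $N$ in $\Theta$ such that $\sup_N f_t$ and $\inf_N f_t$ are NED of size $-a$.

Vectors and matrices are treated entry by entry. The conditions below are those of LWYZ, with their numbering.

**Assumption 1.** The set $\Theta$ is compact.

**Assumption 2.** The sequence $\{y_t\}$ is strongly mixing, with $\alpha(m)=O(m^{-2r/(r-2)-\varepsilon})$ for some $r>2$ and $\varepsilon>0$.

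**Assumption 3.** Each $l_t$ is measurable in the data and almost surely eight times differentiable on $\Theta$.

**Assumption 4.** For $j\le2$, $\nabla^jl_t$ has a random Lipschitz constant $c_t^j$ on $\Theta$, with $\sup_tEc_t^j<\infty$ and $n^{-1}\sum_{t\le n}(c_t^j-Ec_t^j)\to0$ in probability.

**Assumption 5.** For $j\le8$, $\sup_\Theta|\nabla^jl_t|\le M_t$, where $\sup_t\|M_t\|_{r+\delta}<\infty$ for some $\delta>0$.

**Assumption 6.** Uniformly on $\Theta$, $\nabla^jl_t$ is NED of size $-1$ for $j=0,1$ and of size $-1/2$ for $j=2$.

**Assumption 7.** The pseudo-true value $\theta_n^p$, which maximizes $\Lambda_n$, is interior to $\Theta$ uniformly in $n$. For every $\varepsilon>0$,

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta,\ |\theta-\theta_n^p|\ge\varepsilon}\ n^{-1}[\Lambda_n(\theta)-\Lambda_n(\theta_n^p)]<0 .$$

**Assumption 8.** Uniformly in $n$, $H_n=n^{-1}E\nabla^2\ell_n(\theta_n^p)$ is negative definite and $B_n=\mathrm{Var}[n^{-1/2}\nabla\ell_n(\theta_n^p)]$ is positive definite.

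**Assumption 9.** $H_n+B_n\to0$.

**Assumption 10.** The prior density has eight continuous derivatives and $\inf_np(\theta_n^p)>0$. For large $n$, the posterior is proper and has a finite second moment.

**Remark 2.1** *Another natural reading of Assumption 6 puts the supremum over $\theta$ inside the $L_2$ norm. That reading implies (i) and (ii), because $|\sup_N f-\sup_N g|\le\sup_\Theta|f-g|$ and conditional expectation is the best $L_2$ approximation. It is therefore covered as well. Both (i) and (ii) are automatic when $l_t$ involves a bounded number of lags.*

### 2.3 Asymptotic unbiasedness

For an array $x=(x_{nt})$, write $\sigma_n(x)=n^{-1/2}\sum_{t=1}^n(x_{nt}-Ex_{nt})$. Dependence enters the proof only through the next lemma.

**Lemma 2.1** *Under Assumption 2, if $x$ is bounded in $L_r$ and NED of size $-1/2$, then $\sigma_n(x)^2$ is UI.*

Use the local parameter $u=\sqrt n(\theta-\theta_n^p)$, which ranges over $U_n=\sqrt n(\Theta-\theta_n^p)$, and define

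$$W_n(u)=\ell_n(\theta)-\ell_n(\theta_n^p),\qquad K_n(u)=\Lambda_n(\theta_n^p)-\Lambda_n(\theta),$$

$$S_n=n^{-1/2}\nabla\ell_n(\theta_n^p),\qquad A_n=-H_n,\qquad \bar u=\langle u\rangle .$$

In this notation,

$$\mathrm{DIC}=-2\ell_n(\theta_n^p)+2W_n(\bar u)-4\langle W_n\rangle,\qquad -2\Lambda_n(\bar\theta_n)=-2\Lambda_n(\theta_n^p)+2K_n(\bar u).$$

Subtracting and taking expectations gives the exact identity

$$E(\mathrm{DIC})-Risk_n=2EX_n,\qquad X_n:=W_n(\bar u)-K_n(\bar u)-2\langle W_n\rangle . \tag{1}$$

**Lemma 2.2** *Let Assumptions 1–8 hold.*

*(a) $K_n(u)-\frac12u'A_nu\to0$ uniformly on bounded sets. There is a $c>0$ such that $4c|u|^2\le K_n(u)\le C|u|^2$ on $U_n$.*

*(b) $ES_n=0$, and $|S_n|^2$ is UI.*

*(c) There are random variables $\Delta_n\ge0$ such that*

$$|W_n(u)+K_n(u)-S_n'u|\le\Delta_n|u|^2\quad\text{for all }u\in U_n. \tag{2}$$

*For each $\varepsilon>0$, they satisfy $\Delta_n\le\varepsilon+\xi_n/\sqrt n$ for some $\xi_n\ge0$ with $\xi_n^2$ UI. In particular, $E\Delta_n\to0$.*

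**Theorem 2.1** *Under Assumptions 1–10, as $n\to\infty$,*

$$E_{\mathbf y}E_{\mathbf y_{rep}}\left[-2\ln p(\mathbf y_{rep}|\bar\theta_n(\mathbf y))\right]=E_{\mathbf y}(\mathrm{DIC})+o(1).$$

**Remark 2.2** *The proof uses Assumptions 3 and 5 only for $j\le2$, and Assumption 6 only with size $-1/2$. The prior need only be continuous, with $\inf_n p(\theta_n^p)>0$. The law of large numbers in Assumption 4 and the definiteness of $B_n$ are not used.*

**Remark 2.3** *Assumption 9 enters only in the last line. Without it, the proof gives*

$$E(\mathrm{DIC})-Risk_n=2\,\mathrm{tr}\left[H_n^{-1}(H_n+B_n)\right]+o(1).$$

*This is the familiar gap between the penalties of Akaike (1973) and Takeuchi (1976). Li, Yu and Zeng (2020) modify DIC for this case.*

## 3 An Example

This section is not needed for the proof. It shows that part (ii) of the definition in Section 2.2 cannot be dropped, even for a correctly specified model. The idea is to give the likelihood, with small probability, a narrow second peak at a random location. No fixed $\theta$ is likely to be affected, but the posterior finds the peak.

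**Proposition 3.1** *There is a model with convex $\Theta$ that satisfies Assumptions 1–5 and 7–10, and part (i) of Assumption 6 with constants independent of $\theta$, for which $E(\mathrm{DIC})-Risk_n\to-\infty$.*

**Proof.** *The model.* Let $P=110$, let $\Theta=\{|\theta|\le5\}$, and take the uniform prior. Let $y_t=(x_t,z_t)$ be iid, with $x_t\sim N(0,I_P)$ independent of $z_t\sim U[0,1]$. Choose independent functions $J$ and $V$ of $z_1$ such that $\Pr(J\ge k)=k^{-1/2}$ for integers $k\ge1$, and $V$ is uniform on the unit ball centered at $(3,0,\dots,0)'$.

Let $\phi:R^P\to[0,1]$ be smooth, equal to one on $|v|\le1/2$ and to zero on $|v|\ge1$. In the candidate model $z_t$ is uniform, and $x_t$ given $z_t$ and the past is $N(\mu_t(\theta),I_P)$, where

$$\mu_t(\theta)=\theta\left[1-1\{t\le J\}\,\phi\big(J^{1/50}(\theta-V)\big)\right].$$

Note that $\mu_t(\theta)=\theta$ whenever the first coordinate $\theta_{(1)}$ is below one.

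*The assumptions.* We have $\theta_n^p=0$ and $-H_n=B_n=I_P$. Assumption 7 holds because

$$K_n(u)=\tfrac12\sum_tE|\mu_t(\theta)|^2\ge\tfrac12|\theta|^2\sum_t\Pr(J<t)\ge n|\theta|^2/4 .$$

Assumption 5 holds with $r=5/2$, $\delta=1/2$ and $M_t=C(1+|x_t|^2)J^{8/50}$, since $EJ^{24/50}<\infty$. Assumption 4 holds with $c_t^j=C(1+|x_t|)(1+1\{t\le J\}J^{3/50})$, since $E[1\{t\le J\}J^{3/50}]\to0$. Assumptions 1–3 and 8–10 are immediate.

For part (i) of Assumption 6, $l_t$ is $\mathcal F_t^m$-measurable when $m\ge t$. When $m<t$, compare $\nabla^jl_t(\theta)$, $j\le2$, with its value in the model $\mu_t(\theta)=\theta$, which depends on $y_t$ alone. The two differ by at most $C(1+|x_t|)J^{2/50}$, and only if $J\ge t$ and $|V-\theta|<J^{-1/50}$. Given $J$, the last event has probability at most $J^{-P/50}$. The $L_2$ distance is therefore at most $Ct^{-(P-4)/100}\le Cm^{-1.06}$.

*The bias.* We bound the three terms of $X_n$ in (1).

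First, $\mu_t(\theta)$ has one value for $t\le J$ and one for $t>J$. Maximizing the likelihood freely over these two vectors gives $EW_n(\bar u)\le P$.

Second, Jensen's inequality gives $e^{-\langle W_n\rangle}\le\langle e^{-W_n}\rangle=1/\int e^{W_n}p(\theta)\,d\theta$. For $|u|<1$ we have $W_n(u)=S_n'u-|u|^2/2$, so by symmetry the integral is at least $n^{-P/2}/C$. Hence $-2\langle W_n\rangle\le P\ln n+C$.

Third, $S_n\sim N(0,I_P)$ is independent of $J$, so the event $\{n\le J<4n,\ |S_n|\le1\}$ has probability at least $n^{-1/2}/C$. On this event, $W_n=0$ on the ball $|\theta-V|\le J^{-1/50}/2$, whose volume is at least $n^{-P/50}/C$. Meanwhile, $\int_{\theta_{(1)}<1}e^{W_n}d\theta\le Cn^{-P/2}$. Thus the posterior probability of $\{\theta_{(1)}<1\}$ tends to zero uniformly on the event. It follows that $|\bar\theta_n|\ge1/2$ there, and so $EK_n(\bar u)\ge\sqrt n/C$.

Together these give $EX_n\le P+P\ln n+C-\sqrt n/C\to-\infty$. ∎

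## 4 Conclusion

Under LWYZ's conditions, read as in Section 2.2, the asymptotic unbiasedness of DIC follows from the quadratic bound (2) and a Gaussian integral. The same bound controls rare samples, which Section 3 shows can otherwise dominate the bias. The argument does not deliver LWYZ's higher-order expansions of $P_D$ and DIC, which are separate results. Like their theorem, it does not cover a growing number of parameters or nonstandard rates of convergence.

## Appendix

### A.1 Proof of Theorem 2.1

By (1), it suffices to show that $EX_n\to0$. Put

$$R_n=X_n-P+S_n'A_n^{-1}S_n .$$

We show that $R_n$ is UI and tends to zero in probability.

The posterior density of $u$ is proportional to $\pi_ne^{W_n}$, where $\pi_n(u)=p(\theta_n^p+u/\sqrt n)/p(\theta_n^p)$ on $U_n$ and the density is zero elsewhere. By Assumptions 1, 7 and 10, every bounded set eventually lies in $U_n$, $\pi_n\le C$, and $\pi_n\to1$ uniformly on bounded sets.

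*Step 1: uniform integrability.* Apply Lemma 2.2(c) with $\varepsilon=c$. Since $|u|\le d\sqrt n$, where $d$ is the diameter of $\Theta$,

$$|W_n(u)+K_n(u)|\le(|S_n|+d\xi_n)|u|+c|u|^2\le T_n+2c|u|^2,\qquad T_n:=\frac{(|S_n|+d\xi_n)^2}{4c}.$$

The sequence $T_n$ is UI. By Lemma 2.2(a),

$$-T_n-C|u|^2\le W_n(u)\le T_n-2c|u|^2\quad\text{on }U_n. \tag{3}$$

Jensen's inequality and (3) give

$$e^{c\langle|u|^2\rangle}\le\big\langle e^{c|u|^2}\big\rangle\le\frac{Ce^{T_n}\int e^{-c|u|^2}du}{\frac12e^{-T_n}\int_{|u|\le1}e^{-C|u|^2}du}\le Ce^{2T_n}.$$

Hence $|\bar u|^2\le\langle|u|^2\rangle\le C(1+T_n)$. Now $|W_n(u)|$ and $K_n(u)$ are each at most $T_n+C|u|^2$, and $|S_n|^2\le4cT_n$. Therefore $|R_n|\le C(1+T_n)$, and $R_n$ is UI.

*Step 2: convergence in probability.* Suppose that $\Pr(|R_n|>\eta)>\eta$ for some $\eta>0$ and infinitely many $n$. By Markov's inequality, with probability at least $1-\eta$ we have both $T_n\le2ET_n/\eta$ and $\Delta_n\le2E\Delta_n/\eta$. We can therefore fix one sample for each such $n$ so that

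$$|R_n|>\eta,\qquad T_n\text{ is bounded},\qquad\Delta_n\to0 .$$

The rest of this step is deterministic. The vectors $S_n$ are bounded, and so are the matrices $A_n$ by Assumption 5. Pass to a subsequence on which $S_n\to s$ and $A_n\to A$, where $A$ is positive definite by Assumption 8. Put $u_0=A^{-1}s$ and $q=s'A^{-1}s$. By Lemma 2.2(a) and (2), uniformly on bounded sets,

$$K_n(u)\to\tfrac12u'Au,\qquad W_n(u)\to s'u-\tfrac12u'Au=\tfrac q2-\tfrac12(u-u_0)'A(u-u_0).$$

By (3), the products of $\pi_ne^{W_n}$ with $1$, $u$ and $W_n$ are all dominated by $C(1+|u|^2)e^{-2c|u|^2}$. The limiting posterior is $N(u_0,A^{-1})$, and dominated convergence gives

$$\bar u\to u_0,\qquad\langle W_n\rangle\to(q-P)/2 .$$

It follows that $W_n(\bar u)\to q/2$ and $K_n(\bar u)\to q/2$. Thus $X_n\to P-q$ and $R_n\to0$, a contradiction.

*Step 3: expectations.* Steps 1 and 2 give $ER_n\to0$. Since $ES_nS_n'=B_n$,

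$$EX_n=P-\mathrm{tr}(A_n^{-1}B_n)+o(1)=\mathrm{tr}\left[H_n^{-1}(H_n+B_n)\right]+o(1).$$

This tends to zero by Assumptions 8 and 9. ∎

### A.2 Proof of Lemma 2.1

We approximate $x$ by a bounded array with a finite window, and then bound a fourth moment. The subscript $n$ on the array is suppressed, and all bounds are uniform in $n$.

Let $Y$ be a function of $(y_s)_{s\le t}$ and $Y'$ a function of $(y_s)_{s\ge t+k}$. Davydov's (1968) inequality states that $|\mathrm{Cov}(Y,Y')|\le12\,\alpha(k)^{1-2/q}\|Y\|_q\|Y'\|_q$ for $2<q\le\infty$. Under Assumption 2 it gives

$$|\mathrm{Cov}(Y,Y')|\le Ck^{-2}\|Y\|_q\|Y'\|_q\quad\text{for }q=r\text{ and }q=\infty. \tag{4}$$

*Approximation.* Suppose $z_t$ is $\mathcal F_t^m$-measurable, with $\|z_t\|_r\le C$ and $\|z_t\|_2\le v$. Every covariance is at most $v^2$ in absolute value, and (4) applies at lag $2m+k$. Hence

$$\|\sigma_n(z)\|_2^2\le(4m+1)v^2+2\sum_{k\ge1}\min(v^2,Ck^{-2})\le C(mv^2+v). \tag{5}$$

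Put $x_t^m=E(x_t|\mathcal F_t^m)$, so that $\|x_t-x_t^m\|_2\le Cm^{-1/2-\eta}$ for some $\eta\in(0,1/2]$. Applying (5) to $x^{2m}-x^m$, with window $2m$, gives $\|\sigma_n(x^{2m}-x^m)\|_2\le Cm^{-\eta}$. Summing over $m,2m,4m,\dots$ yields

$$\|\sigma_n(x-x^m)\|_2\le Cm^{-\eta}.$$

Next put $w_t=x_t^m1\{|x_t^m|\le b\}$. Then (5) applies to $x^m-w$ with $v=Cb^{1-r/2}$. Taking first $m$ and then $b$ large makes $\sup_n\|\sigma_n(x)-\sigma_n(w)\|_2$ arbitrarily small. Uniform integrability of squares is preserved under uniform $L_2$ approximation. It therefore suffices to show that $\sup_nE\sigma_n(w)^4<\infty$ for fixed $m$ and $b$.

*Fourth moment.* The count is the standard one (Billingsley, 1968), and constants may now depend on $m$ and $b$. Center $w_t$ and put $a(k)=(1+k)^{-2}$. Let $t_1\le t_2\le t_3\le t_4$ have largest consecutive gap $g$. Splitting the product at that gap and using (4) with $q=\infty$,

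$$|Ew_{t_1}w_{t_2}w_{t_3}w_{t_4}|\le Ca(g)+Ca(t_2-t_1)\,a(t_4-t_3).$$

At most $3n(1+g)^2$ quadruples have largest gap $g$, and $g<n$, so the first terms sum to $O(n^2)$. The second terms also sum to $O(n^2)$, because $\sum_k a(k)<\infty$. Hence $E\sigma_n(w)^4\le C$. ∎

### A.3 Proof of Lemma 2.2

Choose $\rho>0$ so that the ball of radius $\rho$ around $\theta_n^p$ lies in $\Theta$ for all $n$. On this ball, Assumption 5 allows two differentiations under the expectation. Since $\theta_n^p$ is an interior maximum of $\Lambda_n$, we have $ES_n=0$.

(a) By Assumption 4, $n^{-1}\nabla^2\Lambda_n$ is Lipschitz uniformly in $n$. Taylor's theorem gives

$$|K_n(u)-\tfrac12u'A_nu|\le C|u|^3/\sqrt n\quad\text{for }|u|<\rho\sqrt n,$$

which proves the first claim. The eigenvalues of $A_n$ are bounded away from zero and infinity. After reducing $\rho$, the two-sided bound therefore holds for $|u|<\rho\sqrt n$. On the rest of $U_n$, both $K_n(u)$ and $|u|^2$ lie between positive multiples of $n$, by Assumptions 1, 5 and 7. The bound thus holds there too.

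(b) Apply Lemma 2.1 to each entry of $\nabla l_t(\theta_n^p)$, using Assumption 5 and part (i) of Assumption 6.

(c) Let $f_t$ range over $l_t$ and its first and second partial derivatives, and put

$$\Gamma_n=\max_f\ \sup_{\theta\in\Theta}\ \Big|n^{-1}\sum_{t=1}^n[f_t(\theta)-Ef_t(\theta)]\Big| .$$

With $Z_n=(\ell_n-\Lambda_n)/n$,

$$W_n(u)+K_n(u)-S_n'u=n\left[Z_n(\theta)-Z_n(\theta_n^p)-\nabla Z_n(\theta_n^p)'(\theta-\theta_n^p)\right].$$

If $|\theta-\theta_n^p|<\rho$, Taylor's theorem bounds this by $C\Gamma_n|u|^2$ in absolute value. Otherwise it is bounded by $Cn\Gamma_n\le C\Gamma_n|u|^2/\rho^2$. So (2) holds with $\Delta_n=C\Gamma_n$.

Fix $\varepsilon>0$. For each $f$, cover $\Theta$ by finitely many neighborhoods $N$ as in part (ii) of Assumption 6. By Assumption 4, they can be taken so small that $\overline f_t=\sup_Nf_t$ and $\underline f_t=\inf_Nf_t$ satisfy $E(\overline f_t-\underline f_t)\le\varepsilon$ for all $t$. Then, for $\theta\in N$,

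$$\frac{\sigma_n(\underline f)}{\sqrt n}-\varepsilon\ \le\ n^{-1}\sum_{t=1}^n[f_t(\theta)-Ef_t(\theta)]\ \le\ \frac{\sigma_n(\overline f)}{\sqrt n}+\varepsilon .$$

Thus $\Gamma_n\le\varepsilon+\xi_n/\sqrt n$, where $\xi_n$ is the sum of the finitely many variables $|\sigma_n(\overline f)|$ and $|\sigma_n(\underline f)|$. By Assumption 5 and Lemma 2.1, $\xi_n^2$ is UI. Rescaling $\varepsilon$ and $\xi_n$ gives the stated bound on $\Delta_n$. Since $\varepsilon$ is arbitrary, $E\Delta_n\to0$. ∎
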